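# How Many Hidden Units Can Be Learned from Examples and Queries?

Claude

*Autonomous unpublished manuscript*

Consider feedforward linear threshold nets with $n$ inputs, $k$ hidden units and one output unit. Define the *excess* $t$ of a net to be $k$ minus the rank of its hidden weight vectors. We give an algorithm that PAC learns these nets from examples and membership queries in time polynomial in $n$, $k^{t+1}$, $1/\epsilon$, $\log(1/\delta)$ and the number of bits of precision. The output weights are arbitrary, and so is the distribution, provided no example lies exactly on a hidden unit's plane. In particular, nets with any number of linearly independent hidden units are learned in polynomial time, by a net no wider than the target. We also prove a converse. If local pseudorandom generators with polynomial stretch exist, no polynomial time algorithm can handle an excess that tends to infinity, however slowly. This holds even with zero hidden thresholds and an inversion symmetric distribution. Thus nets in general position are learnable up to width $n+O(1)$, and are hard at width $n+\omega(1)$.

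## 1 Introduction

Baum (1990) asked whether any method of training nets with hidden units remains fast as the nets become large. He showed that membership queries suffice to learn two hidden units of zero threshold. In a sequel (Baum 1991) he used queries to locate the planes of the hidden units, and proved polynomial time learning for up to four units. That method can fail on larger nets, although in experiments it learned random nets with 200 hidden units (Baum and Lang 1991).

The difficulty is that a hidden plane can be detected only where crossing it changes the output. The other units may mask it wherever one looks, even though it affects the labels of the examples. The planes that have been found may then separate every positive example from every negative one, while no output unit fits them. One can tabulate the label of each cell instead, but there may be $2^k$ cells.

Later query algorithms reach large $k$ by restricting the net in other ways. Kwek and Pitt (1998), following Baum, learn intersections of half spaces, where the output unit is an AND. Hancock et al. (1994) learn nonoverlapping nets, where each input feeds only one unit. Gopalan et al. (2012) learn arbitrary functions of $k$ half spaces under the uniform distribution on the cube, in time exponential in $k$. Wide nets of rectified linear units can be learned from queries that return a real valued output (Milli et al. 2019, for independent weight vectors; Chen et al. 2021; Daniely and Granot 2023), but then there is no output threshold to mask a unit. We know of no earlier algorithm that is polynomial in $k$ for dense hidden weights, an arbitrary threshold output unit and an arbitrary distribution.

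We show that the complexity of the problem is governed by the amount of linear dependence among the hidden units. Nets of bounded excess are learnable in polynomial time (Theorem 2). Under a standard cryptographic assumption, nets of growing excess are not (Theorem 4). Queries are essential to the positive result. Without them, intersections of $\omega(1)$ half spaces are already hard under a similar assumption (Daniely and Vardi 2021), and adding dummy inputs makes those half spaces linearly independent.

Our algorithm does not try to find every plane. It moves each example to an *anchor*, a point on the same side of every known plane at which each unknown unit is either frozen or copies a known one. If the label changes, we find a new plane. If labels seldom change, the unknown units can be dispensed with. Anchors are built by the perturbation that Charnes (1952) used to resolve degeneracy in linear programming.

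The lower bound draws on several earlier ideas. Angluin and Kharitonov (1995) defeated boolean queries by having the target reject malformed inputs. Daniely and Vardi (2021) encoded local generators by a constant number of half spaces. We also use the tree construction of Goldreich et al. (1986). What is new is a way to make *real* queries useless with only a constant number of units beyond $n$. It rests on the neighborliness of the moment curve (Gale 1963), which is also used in nonnegative sparse recovery (Donoho and Tanner 2005).

## 2 Preparatory Remarks on the Model

A *net* computes
$$f(x)=1\iff \sum_{j=1}^k v_j\,[\ell_j(x)>0]>\theta,\qquad \ell_j(x)=w_j\cdot x-b_j,\quad w_j\neq0 ,$$
where $[\cdot]$ is 1 or 0 as the condition holds or fails. Unit $j$ *fires* when $\ell_j(x)>0$. The sets $\ell_j=0$ are the *hidden planes*. The *excess* is
$$t=k-\operatorname{rank}(w_1,\dots,w_k).$$
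The net is in *general position* if every $\min(k,n)$ of the $w_j$ are linearly independent. In that case $t=\max(0,k-n)$.

Like Baum, we use a precision parameter $a$. Examples lie in $2^{-a}\mathbb Z^n\cap[-1,1]^n$. The $b_j$ and the entries of the $w_j$ are integers of absolute value at most $2^a$. The $v_j$ and $\theta$ are arbitrary reals.

Call a point *clear* if it lies on no hidden plane. Our only further requirement on the distribution $D$ is that examples be clear. This excludes no labeling of the lattice. Raising every $b_j$ by $2^{-a-1}$ and rescaling makes all lattice points clear, and changes neither their labels nor the excess.

The learner is given $n,k,a,\epsilon,\delta$. It may call labeled examples from $D$ and may query $f$ at any rational point. With probability $1-\delta$ it must output a hypothesis $h$ with $\Pr_D[h(x)\ne f(x)]\le\epsilon$. Time is counted in bit operations, and the time bound also applies to evaluating $h$.

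**Theorem 1** (Blumer et al. 1989). Let the target belong to a well behaved class of VC dimension at most $d$, for instance a finite one. Call
$$M_0(\epsilon,\delta,d)=\left\lceil\max\left(\frac4\epsilon\log_2\frac2\delta,\ \frac{8d}\epsilon\log_2\frac{13}\epsilon\right)\right\rceil$$
examples. With probability at least $1-\delta$, every function in the class that is consistent with them has error at most $\epsilon$.

We will also use the following elementary fact.

$(*)$ Let $c_0,\dots,c_p$ be integers of absolute value at most $H$, not all zero, and let $0<\eta\le 1/(3H)$. Then $\sum c_i\eta^i$ is nonzero and has the sign of the first nonzero $c_i$.

Indeed, if that coefficient is $c_i$, the later terms sum in absolute value to at most $\eta^i H\eta/(1-\eta)<\eta^i$.

## 3 Finding One Hidden Plane

Locating a plane by bisection is the basic step of Baum (1991). We need a version that is exact and makes no assumption on how the planes meet.

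**Lemma 1.** Given clear rational points $p,q$ with $f(p)\ne f(q)$, we can find a hidden plane that separates them, as an integer affine form with coefficients of absolute value at most $2^a$. The time is polynomial in $n$, $a$ and the bit length of $p$ and $q$.

**Proof.** Put $u=q-p$. For a hidden form $\ell$ whose weight vector satisfies $w\cdot u\neq0$, the line $p+e+\tau u$ meets the plane $\ell=0$ at the parameter
$$\tau_\ell(e)=-\ell(p+e)/(w\cdot u).$$
Distinct planes give distinct affine functions of the shift $e$. After clearing denominators, the difference of two such functions has integer coefficients of polynomial bit length. By $(*)$, no such difference vanishes at $e=(\eta,\eta^2,\dots,\eta^n)$, for a small enough $\eta$ of polynomial bit length. We also take $\eta$ so small that shifting $p$ and $q$ by $e$ changes the sign of no hidden form. Make this shift.

The line through $p$ and $q$ now meets distinct hidden planes at distinct parameters, and lies in none of them. These parameters differ from 0 and 1. They are rationals with denominators at most $Q$, where $Q$ is a known bound of polynomial bit length.

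Choose $\xi=3^{-s}<1/Q$. No crossing parameter lies in $[0,\xi]$ or $[1,1+\xi]$. None equals $\xi$ plus a dyadic rational, since such a number has denominator at least $3^s$. Bisect $[\xi,1+\xi]$, keeping endpoints with different labels, until its length is below $Q^{-2}$. The final endpoints $p',q'$ are clear and have different labels. Distinct crossing parameters differ by at least $Q^{-2}$, so exactly one hidden plane $\ell=0$ separates $p'$ from $q'$. Its parameter lies in $(0,1)$, so it also separates $p$ from $q$.

Choose $\eta'$, of polynomial bit length, so small that moving $p'$ or $q'$ by $\eta'$ along a coordinate axis changes the sign of no hidden form. Let $e$ be zero or one of these $n$ moves. On the segment from $p'+e$ to $q'+e$, the function $f$ takes one value before the unique crossing and the other value after it. Bisection therefore approximates the crossing parameter. That parameter is a rational of polynomial bit length, so continued fractions recover it exactly.

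These $n+1$ values determine the affine function $e\mapsto-\ell(p'+e)/(w\cdot(q'-p'))$, and hence determine $\ell$ up to a factor. Scaling to coprime integers gives the required form. Q.E.D.

## 4 Learning Nets of Small Excess

Suppose we have found a list $K=(g_1,\dots,g_m)$ of forms, as in Lemma 1, that define distinct hidden planes. For a clear point $x$, let $s(x)\in\{\pm1\}^m$ be the vector of signs of the $g_j(x)$.

Let $r$ be the rank of the weight vectors of the $g_j$. Deleting a vector from a list cannot increase its length minus its rank, so $m-r\le t$. A *basis* is a set $B$ of $r$ indices whose weight vectors are independent. The number of $r$-element sets of indices, and so the number of bases, is at most
$$\binom m{m-r}\le k^t .$$

Fix a set $J$ of $n-r$ coordinates whose unit vectors, together with the known weight vectors, span $\mathbb R^n$. Put $H=(n+1)!\,2^{a(n+1)}$ and $\eta=1/(3H)$. For a basis $B$ and any $s\in\{\pm1\}^m$, let $y(B,s)$ be the unique solution of
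$$y_i=\eta^{\,i}\quad(i\in J),\qquad g_j(y)=s_j\,\eta^{\,n+j}\quad(j\in B).$$
It has polynomial bit length. It lies close to all the planes in $B$, but at widely different distances from them. As a result the whole hidden layer, known and unknown, takes a simple form there.

**Lemma 2.** Fix $K$ and $B$. Every $y(B,s)$ is clear. For each hidden form $\ell$, the sign of $\ell(y(B,s))$, as a function of $s$, is either constant or equal to one fixed literal $s_j$ or $-s_j$. It is constant if the weight vector of $\ell$ lies outside the span of the known ones. Consequently
$$F_B(s)=f(y(B,s))$$
is a linear threshold function of $s$.

**Proof.** The $n+1$ functions $1$, $y_i$ $(i\in J)$ and $g_j$ $(j\in B)$ form a basis of the affine functions on $\mathbb R^n$. By Cramer's rule,
$$\Delta\,\ell(y)=c_0+\sum_{i\in J}c_i y_i+\sum_{j\in B}c'_j\,g_j(y).$$
Here $\Delta\ne0$, and the coefficients are not all zero. Each is an integer determinant of order $n+1$ with entries at most $2^a$ in absolute value, and so is at most $H$ in absolute value. At $y(B,s)$ the right side equals
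$$c_0+\sum_{i\in J}c_i\eta^i+\sum_{j\in B}c'_js_j\eta^{n+j}.$$
The exponents are distinct, and the position of the first nonzero coefficient does not depend on $s$. By $(*)$ the sum is nonzero and has the sign of that coefficient, which is a constant or a literal. If the weight vector of $\ell$ lies outside the known span, then $c_i\neq0$ for some $i\in J$, and the sign is constant.

Each hidden output is thus $0$, $1$ or $(1\pm s_j)/2$. The input to the output unit is therefore an affine function of $s$. Q.E.D.

**Lemma 3.** For every example $x$ there is a basis $B$ such that $y(B,s(x))$ has the same sign vector as $x$.

**Proof.** Write $s=s(x)$, and consider the polyhedron
$$P=\{y:\ y_i=\eta^i\ \ (i\in J),\quad s_jg_j(y)\ge\eta^{n+j}\ \ (1\le j\le m)\}.$$
Since $x$ is a clear lattice point, $s_jg_j(x)\ge2^{-a}\ge\eta$. So $x$ satisfies the inequalities.

The subspace orthogonal to the known weight vectors has dimension $n-r$. By the choice of $J$ it projects injectively, and hence bijectively, onto the coordinates in $J$. Moving $x$ along this subspace, we can satisfy the equations without changing any $g_j$. Thus $P$ is nonempty.

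The constraints of $P$ have rank $n$, so $P$ has a vertex. The constraints that are tight there have rank $n$, and only $n-r$ of them are the equations. Hence the tight inequalities include a basis $B$. The vertex is then $y(B,s)$. Since it lies in $P$, its sign vector is $s$. Q.E.D.

Let $B(x)$ be the lexicographically first basis with this property. The *anchor* of $x$ is
$$x^*=y(B(x),s(x)).$$
It is found without queries by trying at most $k^t$ sets of indices. The learning algorithm has five steps.

1. Start with $K$ empty.

2. Call $M_1=\lceil(2/\epsilon)\ln(2(k+1)/\delta)\rceil$ new examples and query their anchors. If some example has $f(x)\neq f(x^*)$, apply Lemma 1 to $x$ and $x^*$, append the resulting form to $K$, and repeat this step.

3. Let $\beta$ be the number of bases of the final list $K$. Call $M_0(\epsilon/2,\delta/2,\beta(m+1))$ new examples. Replace the label of each by $f(x^*)$, obtained by a query.

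4. For each basis $B$, use linear programming to find a linear threshold function $T_B$ with $T_B(s(x))=f(x^*)$ for all examples of step 3 that have $B(x)=B$.

5. Output $h(x)=T_{B(x)}(s(x))$.

**Theorem 2.** The algorithm learns every net of excess $t$ in time polynomial in $n$, $a$, $k^{t+1}$, $1/\epsilon$ and $\log(1/\delta)$. It calls $O\big(k^{t+1}\epsilon^{-1}\log(2k/\epsilon\delta)\big)$ examples. If $t=0$, the hypothesis is a net with at most $k$ hidden units, whose planes are hidden planes of the target.

**Proof.** An example and its anchor are both clear, and they lie on the same side of every known plane. So each plane found in step 2 is new, and that step is executed at most $k+1$ times.

Suppose the current $K$ has $\Pr_D[f(x)\ne f(x^*)]>\epsilon/2$. Then step 2 finds no disagreement with probability at most $(1-\epsilon/2)^{M_1}\le\delta/(2(k+1))$. Hence, with probability at least $1-\delta/2$, the final $K$ satisfies
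$$\Pr\nolimits_D[f(x)\ne f(x^*)]\le\epsilon/2 .$$

Fix the final $K$. Consider all functions $x\mapsto T_{B(x)}(s(x))$ in which each $T_B$ is a linear threshold function. The value of $B(x)$ divides the examples into at most $\beta$ fixed regions, and on each region this class has VC dimension at most $m+1$. So the class is finite and has VC dimension at most $\beta(m+1)$.

By Lemma 2 the class contains the function $x\mapsto f(x^*)=F_{B(x)}(s(x))$. The linear programs in step 4 are therefore feasible. By Theorem 1, with probability at least $1-\delta/2$,
$$\Pr\nolimits_D[h(x)\ne f(x^*)]\le\epsilon/2 .$$
Adding the two bounds shows that $h$ has error at most $\epsilon$.

The linear programs have coefficients $\pm1$, whatever the output weights of the target may be. The bounds on time and examples now follow from $m\le k$, $\beta\le k^t$ and Lemma 1. If $t=0$ there is just one basis, and $h$ is a threshold function of the signs of $g_1,\dots,g_m$. Q.E.D.

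The number of $r$-element sets is also at most $2^k$ and at most $k^r$. So the same algorithm runs in polynomial time when $k=O(\log n)$, and when the hidden layer has bounded rank.

## 5 Some Remarks on Other Output Layers

When the hidden units are independent, anchors let the learner query the rest of the net directly. We can then replace the output unit by any function that is learnable with boolean queries.

**Theorem 3.** Let $\mathcal C$ be a class of boolean functions that is closed, with no increase in size, under fixing, negating and permuting variables. Suppose $\mathcal C$ is PAC learnable in polynomial time with boolean membership queries. Then the functions
$$f(x)=\Phi([\ell_1(x)>0],\dots,[\ell_k(x)>0]),$$
with $\Phi\in\mathcal C$ and $w_1,\dots,w_k$ linearly independent, are learnable in polynomial time in the model of Section 2.

**Proof.** Steps 1 and 2, and their analysis, make no use of the form of the output unit. Run them. There is one basis $B$, and every unit not yet found has its weight vector outside the known span. By Lemma 2 these units are constant on the points $y(B,s)$, while the known units give distinct literals. Hence $F_B\in\mathcal C$.

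A query to $F_B$ at $s$ is a query to $f$ at $y(B,s)$. An example $x$ supplies the example $(s(x),f(x^*))$ of $F_B$. Learn $F_B$ with parameters $\epsilon/2$ and $\delta/2$, and compose the result with $s(x)$. Q.E.D.

For example, $\Phi$ may be any decision tree of polynomial size (Bshouty 1995). Nets with several output units can be learned one output at a time.

## 6 Hardness of Nets of Growing Excess

If P = NP, a consistent net can be found in polynomial time, so a lower bound needs a complexity assumption. We use the following.

**Assumption G.** There are a constant $d$ and maps $G=G_m:\{0,1\}^m\to\{0,1\}^{m^2}$ in which each output bit depends on at most $d$ input bits. For uniform $z$, every polynomial size circuit family distinguishes $G(z)$ from a uniform string with advantage only $m^{-\omega(1)}$.

Any generator of constant locality and output length $m^{1+\Omega(1)}$ gives such a $G$ when composed with itself a constant number of times. The existence of these generators is a standard assumption (see Jain et al. 2021). The usual candidates derive from Goldreich (2000).

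We will build a net that stores a pseudorandom table much longer than the learner's running time. Almost all of its units merely test the sign of one input. A constant number of further units ensure that any query, at any real point, reveals at most one entry of the table.

**The table.** Fix a positive integer $c$. Below, "constant" means depending only on $c$ and $d$, and $m$ is a large power of two. Split $G(z)$ into blocks $G^1(z),\dots,G^m(z)$ of $m$ bits each. For $\mathbf i=(i_1,\dots,i_c)\in[m]^c$, let $Y_z(\mathbf i)$ be the first bit of
$$G^{i_c}(\cdots G^{i_1}(z)\cdots).$$
The whole table $Y_z$ is indistinguishable from a uniform one by polynomial size circuits. This is the hybrid argument of Goldreich et al. (1986). The table is produced by at most $cm^{c-1}$ applications of $G$, arranged in a tree. We replace their outputs by uniform strings one at a time, from the root down, and each replacement changes the acceptance probability negligibly.

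**Words.** Write bit $p$ of $G^i(z)$ as $\pi_{i,p}(z_{\Gamma_1(i,p)},\dots,z_{\Gamma_d(i,p)})$. Take the complete $d$-ary tree of depth $c$, and let $T$ be its number of nodes. A *word* $\alpha$ assigns to each node $\nu$ a *symbol* $(i_\nu,p_\nu)\in[m]^2$. The word is *valid* if:

- the root has $p_\nu=1$, and the leaves have $i_\nu=1$;
- nodes of equal depth have equal $i_\nu$;
- whenever $\nu'$ is the $l$-th child of $\nu$, we have $p_{\nu'}=\Gamma_l(i_\nu,p_\nu)$.

Valid words correspond bijectively to tuples $\mathbf i$, with the nodes at depth $e<c$ carrying the index $i_{c-e}$. The word of $\mathbf i$ lists the positions read in computing $Y_z(\mathbf i)$. It does not list the values read, and validity does not depend on $z$.

The *type* of a symbol $(i,p)$ is the predicate $\pi_{i,p}$ at an internal node, and the bit $z_p$ at a leaf. An assignment of types to all nodes is a formula. Call it *accepting* if it evaluates to 1. The number $E\ge1$ of accepting assignments is constant. We have $Y_z(\mathbf i)=1$ exactly when the types of the word of $\mathbf i$ form an accepting assignment.

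Number the pairs (node, symbol) by $j=1,\dots,N$, where $N=Tm^2$. The indices belonging to one node form a *block*. A word has an indicator vector $\chi(\alpha)\in\{0,1\}^N$ with a single 1 in each block. Validity is a constant number of equations $\sum_j\phi_j\chi_j(\alpha)=0$, with integer coefficients $|\phi_j|\le m$.

**The net.** The input is $x=(x_0,y,y')$ with $y,y'\in\mathbb R^N$, so $n=2N+1$. Put $u=y+y'$ and
$$x(\alpha)=(1,\chi(\alpha),-\chi(\alpha)).$$
Let $\lambda>0$ be a small power of two, to be fixed below. The hidden units have zero threshold, and are given by the following *nominal* forms.

- *Counters:* $-y'_j$, for each $j$.
- *Guards:* $-y_j$, for each $j$; the two forms $\pm\sum_j j^e u_j-\lambda x_0$, for each $e=0,\dots,2T$; and the two forms $\pm\big(\sum_{j\in\text{block}}y_j-x_0\big)-\lambda x_0$, for each block.
- *Rejectors:* the two forms $\pm\sum_j\phi_jy_j-x_0/2$, for each validity equation.
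- *Acceptors:* $\sum_{j\in S}y_j-(T-\tfrac12)x_0$, for each accepting assignment. Here $S$ is the set of pairs (node, symbol) whose type is the one assigned to that node.

There are $k=n+t$ units, where $t$ is constant. Only the acceptors depend on $z$. Let Cnt, Grd, Rej and Acc be the numbers of units of each kind that fire. The output is 1 exactly when
$$\mathrm{Acc}-\mathrm{Rej}-E\cdot\mathrm{Cnt}-E(T+1)\cdot\mathrm{Grd}>\tfrac12-ET. \tag{1}$$

Let $\mu$ be the largest power of two not exceeding $\lambda/(4N^{2T+1})$. To obtain general position later, we allow every nominal weight vector to be perturbed by at most $\mu/2$ in $\ell_1$ norm. The next two lemmas hold for every such perturbation.

**Lemma 4.** There is a constant $C$ for which the following holds whenever $\lambda\le N^{-C-3}$. If $\|x\|_\infty=1$, and $x$ fires no guard and at most $T$ counters, then $\|x-x(\alpha)\|_\infty\le N^C\lambda$ for some word $\alpha$.

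**Proof.** Call a quantity *small* if its absolute value is at most $\lambda$ times a constant power of $N$. The exponents that arise do not depend on $\lambda$, and we let $C$ be the largest of them.

Choose a set $X$ of exactly $T$ indices that includes those of the firing counters. If a unit does not fire, its nominal form is at most $\mu/2\le\lambda$ at $x$. Therefore
$$y_j\ge-\lambda\ \text{ for all } j,\qquad y'_j\ge-\lambda\ \text{ for } j\notin X,$$
and, for every $e\le2T$ and every block,
$$\Big|\sum_j j^eu_j\Big|\le2\lambda,\qquad\Big|\sum_{j\in\text{block}}y_j-x_0\Big|\le2\lambda .$$
It follows that $\sum_jP(j)u_j$ is small whenever $P(j)$ is a product of at most $2T$ factors $j-l$ with $l\in[N]$.

First take $P(j)=\prod_{l\in X}(j-l)^2$. This vanishes on $X$, and lies between $1$ and $N^{2T}$ at all other indices. Each term $P(j)u_j$ is at least $-2\lambda N^{2T}$, and their sum is small. So each term is small, and $u_j$ is small for $j\notin X$. Since $y_j,y'_j\ge-\lambda$, both are small for $j\notin X$.

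Next, for $l\in X$, take $P(j)=\prod_{l'\in X\setminus\{l\}}(j-l')$. This vanishes on the rest of $X$, and $|P(l)|\ge1$. So $u_l$ is small too.

In each block, $x_0$ now differs by a small amount from the sum of those $y_l$ with $l\in X$. Every $y_l$ is at least $-\lambda$. So, up to small errors, $x_0\ge0$, $0\le y_l\le x_0$ and $y'_l=-y_l$. No coordinate of $x$ therefore exceeds $x_0$ in absolute value by more than a small amount. As $\|x\|_\infty=1$, we conclude that $1-x_0$ is small.

A block disjoint from $X$ would make $x_0$ small as well. That is impossible, because small quantities are at most $N^{-3}$. So each of the $T$ blocks contains exactly one of the $T$ elements of $X$. These elements define a word $\alpha$, and for each of them $y_l-1$ and $y'_l+1$ are small. Q.E.D.

Fix $\lambda$ to be the largest power of two not exceeding $N^{-C-3}$.

**Lemma 5.** Given the perturbed counters and guards, we can compute $f(x)$ at any rational $x$ in polynomial time, without knowing $z$, by reading at most one entry of $Y_z$.

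**Proof.** By (1), $f(0)=1$. For $x\ne0$, scale so that $\|x\|_\infty=1$, which changes no unit. If a guard fires, or more than $T$ counters fire, the left side of (1) is at most $E-E(T+1)=-ET$. In that case $f(x)=0$.

Otherwise Lemma 4 places $x$ within $N^{-3}$ of some $x(\alpha)$. The $T$ counters belonging to $\alpha$ fire. No others do, so the counters identify $\alpha$, and (1) reduces to $\mathrm{Acc}-\mathrm{Rej}>\frac12$.

At $x(\alpha)$ the nominal form of each rejector and acceptor is an odd multiple of $\frac12$. Its weight vector has $\ell_1$ norm at most $N^2$. Passing to the perturbed form at $x$ changes the value by at most $1/N+\mu/2<\frac12$, and so preserves the sign. Hence some rejector fires exactly when $\alpha$ is invalid. One acceptor fires if the types of $\alpha$ are accepting, and none fires otherwise.

Thus $f(x)=0$ if $\alpha$ is invalid, and $f(x)=Y_z(\mathbf i)$ if $\alpha$ is the word of $\mathbf i$. Q.E.D.

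**Theorem 4.** Under Assumption G, for every positive integer $b$ there is a constant $t$ such that no algorithm learns nets with $n$ inputs and $n+t$ hidden units from examples and membership queries, with $\epsilon=\delta=1/20$, in time $O(n^b)$. The hypothesis may have any form. This remains true when all hidden thresholds are zero, the net is in general position, $a=O(\log n)$, and $D$ is known and satisfies $D(x)=D(-x)$.

**Proof.** Use the construction above with $c=2b+1$.

We first define $D$. If $\alpha$ is the word of $\mathbf i$, let $x^{\mathbf i}$ be $x(\alpha)$ with each zero coordinate replaced by $\mu$. At this point $|\sum_jj^eu_j|\le2\mu N^{2T+1}\le\lambda/2$, and each block sum is within $N\mu\le\lambda/2$ of $x_0=1$. So every nominal guard form is at most $-\mu$. The counter forms equal $1$ at $T$ indices and $-\mu$ elsewhere. The remaining forms are within $N^2\mu$ of an odd multiple of $\frac12$.

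The perturbation changes none of these signs. Hence the points $\pm x^{\mathbf i}$ are clear, and $f(x^{\mathbf i})=Y_z(\mathbf i)$ by the proof of Lemma 5. Also $f(-x^{\mathbf i})=0$, because guards fire there. Let $D$ be uniform on these $2m^c$ points.

We next choose the perturbation. Let $Z$ be the least power of two with $Z\ge100nk^t$, and let $\gamma$ be the largest power of two with $nZ\gamma\le\mu/2$. Add to every hidden weight an independent uniform element of $\{0,\gamma,\dots,(Z-1)\gamma\}$. The weight matrix has $\binom kn\le k^t$ maximal minors, each a nonzero polynomial of degree $n$ in the added quantities. By the Schwartz–Zippel lemma, each minor vanishes with probability at most $n/Z$. So for every $z$ the net is in general position with probability at least $0.99$. Dividing the hidden weights by $\gamma$ makes them integers of polynomial magnitude, and $1/\mu$ is polynomially bounded too. Thus $a=O(\log n)$.

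Now suppose a learner as in the statement exists. We build a test for a given table $Y\in\{0,1\}^{[m]^c}$. The test chooses the perturbation and runs the learner. It draws examples from $D$, and computes their labels and the answers to queries by Lemma 5, with $Y$ in place of $Y_z$. It then chooses a fresh uniform $\mathbf i$ and accepts if $h(x^{\mathbf i})=Y(\mathbf i)$. If the learner or its hypothesis exceeds the time bound, the test uses the prediction 0.

Suppose $Y=Y_z$. With probability at least $0.99\times0.95$, the hypothesis has error at most $1/20$ under $D$. Its error on the points $x^{\mathbf i}$ is then at most $1/10$. So the test accepts with probability at least $0.99\times0.95\times0.9>0.8$.

Suppose $Y$ is uniform. The simulation reads only $O(n^b)=O(m^{2b})$ of its $m^{2b+1}$ entries, and the unread entries are independent of $h$. So the test accepts with probability at most $\frac12+O(1/m)$.

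With the description of $G$ built in and its coins suitably fixed, the test is a polynomial size circuit. This contradicts the pseudorandomness of $Y_z$. Q.E.D.

**Corollary.** Consider nets in general position with $n$ inputs and at most $n+t(n)$ hidden units. If $t(n)$ is bounded, they are learnable in polynomial time from examples and membership queries. If $t(n)\to\infty$, then under Assumption G they are not.

**Proof.** The first statement follows from Theorem 2. For the second, fix $\epsilon=\delta=1/20$. A polynomial time learner runs in time $O(n^b)$, for some fixed $b$, on all instances with $k\le2n$ and $a\le n$. For large $n$, the nets that Theorem 4 provides for this $b$ satisfy these bounds and have at most $n+t(n)$ hidden units. Q.E.D.

## 7 Concluding Remarks

In the query model, Baum's scaling question now has a sharp answer for nets in general position. The guarantee extends from four hidden units to $n+O(1)$, and under Assumption G it extends no further. The hard nets need no delicate tuning. Their output weights are bounded integers, their examples have inverse polynomial margin, and they stay hard under an inverse polynomial perturbation of every hidden weight.

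Several questions remain. The exponent in Theorem 2 is linear in $t$, whereas Theorem 4 shows only that it must tend to infinity. We have not treated examples that lie exactly on the teacher's hidden planes. Anchors are high precision points that may be far from any natural example, so the algorithm suits a teacher that is itself a net better than it suits a human expert. It would be useful to know what can be learned when queries must stay near the data.

Our methods do not settle Baum's other question, whether two half spaces can be learned in polynomial time under every distribution without queries. The best running time we know of for that problem is $2^{O(\sqrt n)}$ (Lu 2026, improving on Alman et al. 2026).
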